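# Deeper Lookahead Degrades the Frequentist Performance of Bayesian Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification with normal rewards and a fixed budget $T$. The knowledge gradient algorithm plans one draw ahead, whereas the Bayes optimal algorithm plans all remaining draws. Komiyama (2022) showed that the frequentist simple regret of the latter decays at best polynomially on an instance with two tied suboptimal arms. We ask what happens between these two ends, when the algorithm solves the Bellman equation exactly to depth $m$ in every round. On every instance with tied suboptimal arms, we show that the regret is $\exp(-\Theta(\min\{T^{1/3},\sqrt{T/m}\}))$ up to polynomial factors. For a single tied pair and $m\le T/\log^3T$, we also determine the constant in the exponent. To leading order, depth never helps on these instances, and it starts to hurt at $m\asymp T^{1/3}$. Beyond that point, the regret on Komiyama's instance is $\exp(-(\pi/2+o(1))\sqrt{T/m})$, however large the advantage of the best arm. The proofs rest on inequalities for the expected Bellman improvement that hold at every depth and for any number of arms.

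## Quote

Winston Churchill told the House of Commons on 27 February 1945:

> It is a mistake to look too far ahead. Only one link in the chain of destiny can be handled at a time.

For a Bayesian experimenter who is judged by a frequentist, this paper computes how far is too far.

## 1 Introduction

In fixed-budget best arm identification (BAI), a forecaster spends $T$ noisy samples on $K$ arms and then names the arm that it believes to have the largest mean. The Bayesian version of this problem is a dynamic program. Since the program is too large to solve, practical algorithms truncate it. The knowledge gradient (KG; Gupta and Miescke, 1996; Frazier et al., 2008) keeps one step, and considerable effort has gone into keeping more (Jiang et al., 2020; Qin et al., 2022).

Komiyama (2022) found that the untruncated solution performs poorly in the frequentist sense. On the instance $(0,0,\Delta)$, its simple regret is at least $T^{-C}$, although uniform sampling has exponentially small regret. He inferred that extending KG beyond one step need not improve its frequentist performance. His theorem concerns full depth only, which leads to our question: *how does the frequentist regret depend on the depth of the lookahead?*

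We answer this question for the algorithm that plans $m$ draws ahead exactly, makes the first draw of its plan, and then plans again. On the instance $(0,0,\Delta)$, the answer is as follows.

| Depth | $-\log(\text{simple regret})$ |
|---|---|
| $m=o(T^{1/3})$ | $(1+o(1))\,\frac32(\pi^2\Delta^2T)^{1/3}$ |
| $(\pi^2T/\Delta^4)^{1/3}\le m\le T/\log^3T$ | $(1+o(1))\,\frac{\pi}{2}\sqrt{T/m}$ |
| $m\ge T/\log^2T$ | $O(\log T)$ |

A single variational formula covers the first two rows and the transition between them, for any number of arms. In the middle row, quadrupling the depth replaces the regret by roughly its square root, and $\Delta$ has disappeared from the exponent.

The cause is an asymmetry in what depth buys. For a heavily sampled arm, the amount by which $m$ further draws can move the posterior mean grows like $\sqrt m$. For a barely sampled arm, it saturates at the posterior standard deviation. A deeper planner therefore finds a close contest between two familiar arms more and more attractive, compared with a second look at an arm that started badly. If the two familiar arms are truly tied, that contest can absorb almost the whole budget.

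The main difficulty is that the depth-$m$ decision has no closed form. We handle it by comparing the expected Bellman improvements (EBIs) of different arms without computing them.

Section 2 defines the algorithms, and Section 3 states the results. Section 4 derives them from six lemmas, and Section 5 outlines the central one. Sections 6 and 7 cover related work and limitations. The appendices prove all lemmas.

### 1.1 Problem setup

There are $K\ge3$ arms. A draw of arm $i\in[K]$ returns an independent $\mathcal N(\mu_i,1)$ reward. We generate the rewards of each arm in advance and write $S_i(k)$ for the sum of its first $k$ rewards. After $T$ rounds, an algorithm $A$ recommends an arm $J$. Its frequentist simple regret is
$$R_\mu(T,A)=\max_i\mu_i-\mathbb E_\mu[\mu_J].$$

The best arm $i^*$ is always assumed to be unique. We call $\mu$ *tied* if $\mu_i=\mu_j$ for some pair $i<j$, and *simply tied* if there is exactly one such pair.

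Positive constants $c,C$ may depend on $\mu$ and may change from line to line. They do not depend on $T$ or $m$. All statements are for sufficiently large $T$, and $Z$ denotes a standard normal variable.

### 1.2 Scales

For $1\le m\le T$, put
$$\lambda=\min\{T^{1/3},\sqrt{T/m}\},\qquad \omega=\sqrt{T/\lambda},\qquad g=\sqrt{\log T}.$$
Considering $m\le T^{1/3}$ and $m>T^{1/3}$ separately gives
$$1\le\lambda\le T^{1/3}\le\omega,\qquad \min\{\omega,\omega^2/m\}=\lambda,\qquad \omega^2\le\lambda(\lambda+m)\le2\omega^2. \tag{1}$$

## 2 Lookahead Algorithms and Value Function

### 2.1 Value function and expected Bellman improvement

As in Komiyama (2022), the prior is flat and the first $K$ rounds draw each arm once. The state before a later round is $(x,n)$, where $x_i$ is the empirical mean of arm $i$ and $n_i$ is its number of draws. The posterior of $\mu_i$ is $\mathcal N(x_i,1/n_i)$.

Minimizing the Bayesian simple regret amounts to maximizing the expected final value of $\max_ix_i$. With $h$ draws left, the Bellman equation is
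$$U_0(x,n)=\max_ix_i,\qquad Q_{h,i}(x,n)=\mathbb E\,U_{h-1}\Big(x+\frac{Ze_i}{\sqrt{n_i(n_i+1)}},\,n+e_i\Big),\qquad U_h=\max_iQ_{h,i},$$
where $e_i$ is the $i$-th unit vector. In this notation, Komiyama's EBI of arm $i$ is
$$B_i=Q_{h,i}(x,n)-U_{h-1}(x,n).$$

**Definition 1** (Lookahead algorithm). In round $t>K$, the algorithm $A_m$ sets $h=\min\{m,T-t+1\}$ and draws an arm that maximizes $B_i$. At the end, it recommends an arm with the largest empirical mean. Ties are broken by any measurable function of the history.

Thus $A_1$ is KG, and $A_T$ is the Bayes optimal algorithm.

### 2.2 Standardized gaps

Under the posterior, $k$ further draws of arm $i$ move $x_i$ by a centered normal variable with variance
$$v(n_i,k)=\frac1{n_i}-\frac1{n_i+k}=\frac{k}{n_i(n_i+k)}.$$
For $i\ne j$, define
$$v_{ij}=\max_{k\in\{0,\dots,h\}}\{v(n_i,k)+v(n_j,h-k)\},\qquad y_{ij}=\frac{|x_i-x_j|}{\sqrt{v_{ij}}}.$$
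So $y_{ij}$ measures the gap between two arms against the largest movement that $h$ draws can produce. The increments of $v(n,\cdot)$ are $1/((n+k)(n+k+1))$. Hence, with $\nu=\min\{n_i,n_j\}$,
$$v(\nu,h)\le v_{ij}\le\min\{2v(\nu,h),\,h/\nu^2\},\qquad v_{ij}=v(\nu,h)\ \text{ if }|n_i-n_j|\ge h. \tag{2}$$
We write $\ell$ for a *leader*, that is, an arm that maximizes $x_i$. We set $y_*=\min_{j\ne\ell}y_{\ell j}$.

## 3 Main Results: The Price of Looking Ahead

The first theorem covers all tied instances and all depths.

**Theorem 1** (Order of the exponent). *For every tied $\mu$, there are $c,C>0$ such that, for all large $T$ and all $1\le m\le T$,*
$$T^{-C}e^{-C\lambda}\le R_\mu(T,A_m)\le T^{2}e^{-c\lambda}.$$

Now let $\mu$ be simply tied. Suppose that $r\ge1$ arms lie above the tied pair, and that their means exceed the tied value by $\Delta_1,\dots,\Delta_r$. Define
$$\kappa_m(w,\Delta)=\frac12\min_{k\in[0,\infty)}\Big(\Delta\sqrt k+\frac{w}{\sqrt{k+m}}\Big)^2,\qquad \Lambda(T,m)=\inf_{w>0}\Big\{\frac{\pi^2T}{8w^2}+\sum_{i=1}^r\kappa_m(w,\Delta_i)\Big\}. \tag{3}$$
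The first term in $\Lambda$ is the cost of keeping the reward sums of the tied arms within $w$ of each other. The term $\kappa_m$ is the cost of making a better arm look less worth drawing than such a pair.

**Theorem 2** (Main theorem). *For every simply tied $\mu$, uniformly over $1\le m\le T/\log^3T$,*
$$-\log R_\mu(T,A_m)=(1+o(1))\,\Lambda(T,m).$$

By (3), $\Lambda(T,m)$ is nonincreasing in $m$. It has a closed form on both sides of the scale $T^{1/3}$.

**Corollary 3** (Three regimes). *Let $m=m(T)$. In (i) and (ii), let $\mu$ be simply tied.*

(i) *If $m=o(T^{1/3})$, then $-\log R_\mu(T,A_m)\sim\frac32\big(\pi^2(\sum_i\Delta_i)^2T\big)^{1/3}$.*

(ii) *If $m^3\ge\pi^2T/(r\min_i\Delta_i^4)$ and $m\le T/\log^3T$, then $-\log R_\mu(T,A_m)\sim\frac\pi2\sqrt{rT/m}$.*

(iii) *On any tied instance, $R_\mu(T,A_m)$ decays faster than every power of $T$ if and only if $m=o(T/\log^2T)$.*

At $m=T$, the lower bound of Theorem 1 extends Komiyama's theorem to every tied instance. Part (iii) shows that the same failure already occurs when the planner sees only a vanishing fraction of the budget.

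**Remark 1** (The tie need not be exact). Theorem 2 remains true, with the same $\Lambda$, for instances $\mu'=\mu'(T)$ with $\|\mu'-\mu\|_2=o(1/\omega)$. Indeed, apply Hölder's inequality to the likelihood ratio of the first $T$ rewards of each arm. For every $q>1$,
$$\mathbb P_{\mu'}[J\ne i^*]\le\mathbb P_\mu[J\ne i^*]^{1-1/q}\exp\big((q-1)T\|\mu'-\mu\|_2^2/2\big),$$
and likewise with $\mu$ and $\mu'$ exchanged. The last factor is $e^{o(\lambda)}$, and $\Lambda=\Theta(\lambda)$ by (5) below. Since $1/\omega\gg T^{-1/2}$, this covers pairs that $T$ samples can easily tell apart.

## 4 Proofs of the Main Results

We first record the size of $\Lambda$. We have
$$\min\{w^2/(4m),\,\Delta w\}\le\kappa_m(w,\Delta)\le\min\{w^2/(2m),\,2\Delta w\}. \tag{4}$$
For the upper bound, take $k=0$ or $k=w/\Delta$. For the lower bound, drop the first summand if $k\le m$, and use the AM–GM inequality if $k>m$.

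By (1) and (4), the objective in (3) is $O(\lambda)$ at $w=\omega$. It is at least $c\lambda(\omega/w)^2$ for $w\le\omega$, and at least $c\lambda w/\omega$ for $w\ge\omega$. Therefore
$$\Lambda=\Theta(\lambda),\quad\text{and every $w$ with objective at most $\Lambda+1$ satisfies } w=\Theta(\omega). \tag{5}$$

### 4.1 Which arms can be drawn

The following deterministic lemma is all that we use about the Bellman equation. Call a set $E\subsetneq[K]$ *essential for* arm $a$ if
$$a\in E\qquad\text{or}\qquad n_a>\sum_{i\notin E\cup\{a\}}(n_i+h).$$
The name reflects the fact that $a$ would not be drawn if the arms in $E$ were deleted.

**Lemma 4** (Optimal draws). *Let $T$ be large in terms of $K$. Let $h\ge1$ and $\sum_in_i+h\le T$, and let $a$ maximize $B_i$.*

(i) *$n_a\le\sum_{i\ne a}(n_i+h)$.*

(ii) *Let $E$ be essential for $a$, and let $j\notin E$ satisfy $x_j\ge x_b$ for all $b\in E$. Then some $b\in E$ has $y_{jb}\le y_*+4g$.*

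(iii) *Let $\{b\}$ be essential for $a$, let $\ell,j,b$ be distinct, and let $x_j\ge x_b$. Then*
$$y_{jb}\le y_*\sqrt{v_{jb}/v(n_\ell,h)}+\sqrt{2y_*}+4g.$$

In the rest of this section, probabilities refer to the true parameter $\mu$. Adding a constant to all rewards does not change any $B_i$. We may therefore assume that $\mu_1=\mu_2=0$.

### 4.2 Lower bounds on the regret

Choose $w=\Theta(\omega)$ and positive integers $k_i=O(\lambda)$ for $i\ge3$. Put
$$k_+=2+\sum_{i\ge3}k_i,\qquad w_0=w-6g\sqrt{k_+},\qquad T_0=\lfloor T/2\rfloor,\qquad C_U=30\sqrt K.$$
By (1), $w_0=(1-o(1))w$. Consider the following events, in which $i\ge3$ and $j$ ranges over $\{1,2\}$:
$$\begin{aligned}
\mathcal X_i&=\Big\{\frac{S_i(k)}k\le-\frac{C_Ug}{\sqrt k}-\frac{w}{\sqrt{k_i(k_i+m)}}\ \text{ for }1\le k\le k_i\Big\},\\
\mathcal Y_1&=\{|S_1(k)-S_2(k)|\le w_0\ \text{ for }k\le T_0\},\\
\mathcal Y_2&=\{|S_j(k)-S_j(k')|\le3g\sqrt{|k-k'|}\ \text{ for }0\le k,k'\le T\},\\
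\mathcal Y_3&=\{|S_j(k)|\le2g\ \text{ for }|k-T_0|\le k_+\}.
\end{aligned}$$
Let $\mathcal W$ be the intersection of all these events. The events $\mathcal X_i$, $\mathcal Y_2$ and $\mathcal Y_3$ adapt those of Komiyama (2022). The additional event $\mathcal Y_1$ keeps the tied arms close enough to interest a planner of limited depth.

**Lemma 5** (The trap holds). *On $\mathcal W$, the algorithm $A_m$ recommends arm 1 or arm 2.*

**Lemma 6** (Probability of the trap).
$$-\log\mathbb P[\mathcal W]\le\frac{\pi^2T}{8w^2}+\frac12\sum_{i\ge3}\Big(\Big(\mu_i\sqrt{k_i}+\frac w{\sqrt{k_i+m}}\Big)_++Cg\sqrt{\log(ek_i)}\Big)^2+C\log T+o(\lambda).$$

*Proof of the lower bounds on $R_\mu$ in Theorems 1 and 2.* Lemma 5 gives $R_\mu\ge\mu_{i^*}\mathbb P[\mathcal W]$.

For Theorem 1, take $w=\omega$. Take $k_i=\lceil\lambda\rceil$ if $m\le T^{1/3}$, and $k_i=1$ otherwise. In both cases, (1) shows that the bound in Lemma 6 is $O(\lambda+\log T)$.

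For Theorem 2, take $w$ with objective at most $\Lambda+1$, which (5) permits.

- If $\mu_i>0$, take $k_i=\lfloor k\rfloor+1$, where $k$ attains $\kappa_m(w,\mu_i)$. Then $k_i=O(\lambda)$, because $\mu_i^2k/2\le\Lambda+1$. Rounding increases $\sqrt k$ by at most one.
- If $\mu_i<0$, take $k_i=\lceil C\lambda\rceil$ with $C$ so large that $|\mu_i|\sqrt{k_i(k_i+m)}\ge w$. This is possible by (1), and the positive part in Lemma 6 then vanishes.

Since $m\le T/\log^3T$, we have $\lambda\ge\log^{3/2}T$, and so $g^2\log(ek_i)=o(\lambda)$. Lemma 6 yields $-\log\mathbb P[\mathcal W]\le\Lambda+o(\lambda)$. ∎

### 4.3 Upper bounds on the regret

For a level $L\ge\log T$, put $u=\sqrt{L(L+m)}$ and
$$\mathcal G=\{|S_i(k)/k-\mu_i|\le2\sqrt{L/k}\ \text{ for all }i\text{ and }1\le k\le T\},\qquad\mathcal B=\mathcal G\cap\{J\ne i^*\}.$$
A union bound gives
$$R_\mu(T,A_m)\le C\big(Te^{-2L}+\mathbb P[\mathcal B]\big). \tag{6}$$
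Call round $t$ *regular* if $K<t\le T-m+1$. In a regular round, $h=m$.

**Lemma 7** (A heavily drawn arm has a close rival). *There is a constant $C$, independent of $L$, such that the following hold on $\mathcal B$ in every regular round.*

(i) *$y_*\le Cu/\sqrt m$.*

(ii) *If $M\ge4Km$ and the drawn arm $a$ has $n_a\ge M$, then some $a'\ne a$ has $n_{a'}\ge M/(4K)$ and $|x_a-x_{a'}|\le Cu/M$.*

**Lemma 8** (Close rivals are rarely sustained). *There is a constant $\epsilon\in(0,1]$ such that, if $L=\epsilon\lambda\ge\log T$, then $\mathbb P[\mathcal B]\le e^{-c\lambda}$.*

*Proof of the upper bound in Theorem 1.* If $\epsilon\lambda\ge\log T$, combine Lemma 8 with (6). Otherwise, $T^2e^{-\epsilon\lambda}\ge T$, and the bound is trivial. ∎

The sharp constant requires a finer statement. Let $D_s=S_1(n_1)-S_2(n_2)$, evaluated when $n_1+n_2=s$. To define it for all $s\ge2$, continue by drawing arm 1 after round $T$. Also put
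$$\Xi_i=\max_{1\le k\le T}\Big(-\frac{S_i(k)}k\Big)_+\sqrt{k(k+m)},\qquad\Xi=\min_{i:\,\mu_i>0}\Xi_i.$$

**Lemma 9** (Confinement). *Let $\mu$ be simply tied, $m\le T/\log^3T$, and $L=\Lambda$. There is a constant $C$ such that, for every fixed $\epsilon\in(0,1/4)$ and all large $T$, the event $\mathcal B$ implies*
$$\max_{\epsilon T\le s\le(1-\epsilon)T}|D_s|\le\min\{\Xi,C\omega\}+\epsilon\omega.$$

*Proof of the upper bound on $R_\mu$ in Theorem 2.* It suffices to argue along an arbitrary sequence $m=m(T)\le T/\log^3T$.

Condition on all rewards of the arms $i\ge3$. Each increment of $D$ is then a fresh $\mathcal N(0,1)$ reward, multiplied by a sign that the past determines. Hence, whatever the order of the draws, $D$ has i.i.d. standard normal increments and is independent of $\Xi$.

A union bound over $k$ gives $\mathbb P[\Xi_i\ge w]\le Te^{-\kappa_m(w,\mu_i)}$ whenever $\mu_i>0$. The variables $\Xi_i$ are independent.

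Round $\min\{\Xi,C\omega\}$ down to a multiple of $\epsilon\omega$. By Lemma 9, $\mathcal B$ is covered by the $O(1/\epsilon)$ events
$$\{\Xi\ge w\}\cap\Big\{\max_{\epsilon T\le s\le(1-\epsilon)T}|D_s|\le w+2\epsilon\omega\Big\},\qquad w\in\{0,\epsilon\omega,2\epsilon\omega,\dots\}\cap[0,C\omega].$$
We have $\omega\to\infty$ and $\omega^2=o(T)$, so the small deviation estimate (G4) of Appendix A applies. Each of these events therefore has probability at most $T^Ke^{-F(w)}$, where
$$F(w)=\frac{(1-3\epsilon)\pi^2T}{8(w+2\epsilon\omega)^2}+\sum_{i=1}^r\kappa_m(w,\Delta_i).$$
If $w\ge\sqrt\epsilon\,\omega$, then $F(w)\ge(1-3\epsilon)(1+2\sqrt\epsilon)^{-2}\Lambda$. Otherwise $F(w)\ge c\lambda/\epsilon$, which exceeds $\Lambda$ for small $\epsilon$. Since $\log T=o(\Lambda)$, the claim follows from (6) by letting $T\to\infty$ and then $\epsilon\to0$. ∎

### 4.4 Proof of Corollary 3

(i) Since $\sqrt k\ge\sqrt{k+m}-\sqrt m$, we have $\kappa_m(w,\Delta)\ge\frac12(2\sqrt{\Delta w}-\Delta\sqrt m)_+^2$. Together with (4), this gives $\kappa_m(w,\Delta)=(2+o(1))\Delta w$ for $w=\Theta(T^{1/3})$. By (5), only such $w$ matter. Minimizing $\pi^2T/(8w^2)+2w\sum_i\Delta_i$ gives the stated value.

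(ii) The minimum of $\pi^2T/(8w^2)+rw^2/(2m)$ is $\frac\pi2\sqrt{rT/m}$. By (4), this is an upper bound on $\Lambda$. Let $\delta=\min_i\Delta_i$. If $w\le\delta m$, then
$$\frac w{\sqrt m}-\frac w{\sqrt{k+m}}\le\frac{w\sqrt k}m\le\delta\sqrt k,$$
so $\kappa_m(w,\Delta_i)=w^2/(2m)$. If $w>\delta m$, monotonicity in $w$ gives $\sum_i\kappa_m(w,\Delta_i)\ge r\delta^2m/2\ge\frac\pi2\sqrt{rT/m}$. Thus $\Lambda=\frac\pi2\sqrt{rT/m}$.

(iii) By Theorem 1, the decay is superpolynomial exactly when $\lambda/\log T\to\infty$. ∎

## 5 Proof Sketch of Lemma 4

The complete proof is in Appendix B. It represents each posterior mean as a Brownian motion whose clock advances when the arm is drawn. An extra draw puts that clock ahead throughout the plan, and a clock that is further ahead can only help. We use this observation in two ways and then combine the results.

(A) The advanced clock dominates a slightly *dilated* clock. Dilation rescales the Brownian motion, and hence the gain from any plan. The largest EBI is therefore at least a $1/(4KT^2)$ fraction of the value of all $h$ draws together.

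(B) The advanced clock also lies between two *shifted* clocks. A shift adds independent noise to one coordinate of $x$. By translation invariance, noise on arm $a$ is worth the same as common noise on all other arms. Convexity then bounds $B_a$ by a weighted sum of the other EBIs.

(C) Deleting a set of arms changes each EBI by at most the value of being allowed to recommend those arms. This is the mock-sample argument of Komiyama (2022). By (A) and (B), that value cannot be too small for an essential set.

## 6 Related Work

**Bayes optimal identification:** The closest work is Komiyama (2022), from which we take the model, the EBI and the tied instance. It proves a polynomial lower bound for three arms at full depth. Frazier et al. (2008) and Peng et al. (2018) study the same dynamic program. For cumulative rewards, Yu (2011) proves that the value is convex in the prior means and monotone in the prior weights. Our comparison of clocks is in that spirit.

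**One-step lookahead:** Frazier et al. (2008) prove that KG is consistent, and Ryzhov (2016) identifies its limiting allocation. Li and Gao (2022) derive error bounds for KG. As they point out, the bounds for the unmodified algorithm apply only beyond a random time, so they do not control the regret at a deterministic budget.

**Multi-step lookahead:** Jiang et al. (2020) and Qin et al. (2022) develop methods for computing nonmyopic policies. Yue and Kontar (2020) study how a misspecified model limits the useful depth in Bayesian optimization. In our setting, the reward model is correct and the planning is exact. We know of no earlier work that gives the frequentist rate in BAI as a function of the depth.

**Subexponential error:** Successive rejects has exponentially small error whenever the best arm is unique (Audibert et al., 2010). In contrast, Wu and Zhou (2018) prove subexponential decay for optimal computing budget allocation with unknown variances. Li and Wan (2026) show that tied suboptimal arms force a zero exponent on every consistent procedure that tracks the optimal static allocation. The balance in (3) between confining a random walk and paying for the width of its strip is familiar from trapping problems (Donsker and Varadhan, 1975).

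## 7 Discussion

On simply tied instances, lookahead leaves the leading frequentist exponent unchanged while $m=o(T^{1/3})$. The exponent then falls like $m^{-1/2}$, and superpolynomial decay is lost at $m\asymp T/\log^2T$. The polynomial lower bound for the Bayes optimal algorithm is thus the last stage of a gradual deterioration.

These results are asymptotic, with $K$ and $\mu$ fixed, and they use the flat prior and a common known variance. They make no claim about the Bayesian benefit of depth. For $m>T/\log^3T$, we have only the bounds of Theorem 1.

The constant also remains open when three or more arms share a mean. The close pair may then change over time, so the relevant confinement region need not be a strip.

## Appendix A General Facts

Let $X$ be a standard normal vector, and let $\mathcal C,\mathcal C'$ be closed convex sets that are symmetric about the origin.

**(G1)** (Royen, 2014.) $\mathbb P[X\in\mathcal C\cap\mathcal C']\ge\mathbb P[X\in\mathcal C]\,\mathbb P[X\in\mathcal C']$.

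**(G2)** For every vector $f$,
$$e^{-\|f\|_2^2/2}\,\mathbb P[X\in\mathcal C]\le\mathbb P[X+f\in\mathcal C]\le\mathbb P[X\in\mathcal C].$$
The first inequality follows by shifting the density and using symmetry. The second is due to Anderson (1955).

**(G3)** A standard Brownian motion $W$ satisfies $\mathbb P[\sup_{t\le s}|W(t)|\le w]\ge\exp(-\pi^2s/(8w^2))$. To see this, stop the martingale $\cos(\pi W(t)/(2w))\exp(\pi^2t/(8w^2))$ when $|W|$ reaches $w$.

**(G4)** (Mogul'skii, 1974.) Consider a random walk with standard normal increments, started at zero. If $w\to\infty$ and $s/w^2\to\infty$, it stays in $[-w,w]$ for $s$ steps with probability $\exp(-(1+o(1))\pi^2s/(8w^2))$. By (G2), no other starting point gives a larger probability.

## Appendix B Proof of Lemma 4

All expectations in this appendix are under the posterior at the given state $(x,n)$. Write $V_h=U_h(x,n)-x_\ell$.

### B.1 Two inequalities for the EBI

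**Lemma 10.** *Assume that $\sum_in_i+h\le T$.*

(a) *$\max_iB_i\ge V_h/(4KT^2)$.*

(b) *For any arm $a$ with $n_a\ge\sum_{i\ne a}(n_i+h)$, we have $n_aB_a\le\sum_{i\ne a}(n_i+h)B_i$.*

*Proof.* Let $W_1,\dots,W_K$ be independent standard Brownian motions. A *clock* for arm $i$ is a nondecreasing function $\sigma_i:\{0,\dots,h-1\}\to[0,2]$. Consider the following game. After $k$ draws of arm $i$, including the case $k=0$, the player has seen $W_i$ on $[0,\sigma_i(k)]$. After $h-1$ draws in total, the player names an arm $J$ and receives $x_J+W_J(2)$.

Increasing a clock pointwise cannot decrease the value of the game, because every strategy remains available and earns the same payoff.

By independence of increments, the conditional expected payoff of naming arm $i$ after $k$ draws of it is $x_i+W_i(\sigma_i(k))$. Backward induction therefore identifies the following values.

- With the *base* clocks $\sigma_j(k)=v(n_j,k)$, the value is $U(x):=U_{h-1}(x,n)$.
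- If the clock of arm $i$ alone is changed to $v(n_i,k+1)$, the value is $Q_{h,i}(x,n)$.
- If it is instead changed to $v(n_i,k)+\eta^2$, with $0\le\eta\le1$, the value is $\mathbb E\,U(x+\eta Ze_i)$.

The function $U$ is convex, being a supremum of affine functions of $x$. It also satisfies $U(x+z\mathbf 1)=U(x)+z$.

For $k\le h-1$, we have
$$T^{-2}\le(n_i+h)^{-2}\le v(n_i,k+1)-v(n_i,k)\le n_i^{-2}. \tag{7}$$

(a) Let $\theta=\sqrt{1+T^{-2}}$. Since $v\le1$, (7) gives $v(n_i,k+1)\ge\theta^2v(n_i,k)$. Take an optimal strategy for the base clocks. Let $J$ be the arm that it names, and let $\zeta_i$ be the last value of $W_i$ that it observes.

With the clock $\theta^2v(n_i,\cdot)$ on arm $i$, the player can run this strategy on the standard Brownian motion $W_i(\theta^2\cdot)/\theta$. The expected payoff is $U(x)+(\theta-1)\mathbb E[\zeta_i\mathbf 1\{J=i\}]$. Hence $B_i\ge(\theta-1)\mathbb E[\zeta_i\mathbf 1\{J=i\}]$. Summing over $i$ gives
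$$\sum_iB_i\ge(\theta-1)\mathbb E\zeta_J=(\theta-1)\big(U(x)-\mathbb Ex_J\big)\ge\frac{V_{h-1}}{3T^2}.$$
It follows that $V_h=V_{h-1}+\max_iB_i\le(3KT^2+1)\max_iB_i$.

(b) Monotonicity in the clocks and (7) give
$$\mathbb E\,U\Big(x+\frac{Ze_i}{n_i+h}\Big)-U(x)\le B_i\le\mathbb E\,U\Big(x+\frac{Ze_i}{n_i}\Big)-U(x). \tag{8}$$
Put $p_i=(n_i+h)/n_a$, so that $\sum_{i\ne a}p_i\le1$. By translation and convexity,
$$U\Big(x+\frac{Ze_a}{n_a}\Big)-\frac Z{n_a}=U\Big(x-\sum_{i\ne a}p_i\frac{Ze_i}{n_i+h}\Big)\le U(x)+\sum_{i\ne a}p_i\Big(U\Big(x-\frac{Ze_i}{n_i+h}\Big)-U(x)\Big).$$
Taking expectations and using both sides of (8) gives $B_a\le\sum_{i\ne a}p_iB_i$. ∎

### B.2 Essential sets are valuable

Let $x'$ denote the vector of posterior means at the end of a policy. For $E\subsetneq[K]$, define
$$\rho(E)=\sup\mathbb E\Big[\max_ix_i'-\max_{i\notin E}x_i'\Big],$$
where the supremum is over policies that make at most $h$ draws.

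**Lemma 11.** *Under the assumptions of Lemma 4, if $E$ is essential for $a$, then $\rho(E)\ge T^{-5}e^{-(y_*+1)^2/2}$.*

*Proof.* Write $\rho=\rho(E)$, and mark with a tilde the quantities of the problem with $E$ deleted. Any policy for the reduced problem is available in the full problem.

Conversely, a policy for the full problem can be imitated in the reduced problem by simulating the draws from $E$ with an external randomizer. This loses at most $\rho$. The draws that are saved can be spent at the end, which does no harm by Jensen's inequality. Randomization does not increase the optimal values. Hence
$$0\le U_{h-1}-\tilde U_{h-1}\le\rho,\qquad0\le Q_{h,i}-\tilde Q_{h,i}\le\rho\ \ (i\notin E),\qquad Q_{h,i}\le\tilde U_{h-1}+\rho\ \ (i\in E).$$
In particular, $|B_i-\tilde B_i|\le\rho$ for $i\notin E$, and $B_i\le\rho$ for $i\in E$.

If $a\notin E$, then $\Sigma:=\sum_{i\notin E\cup\{a\}}(n_i+h)\le n_a-1$. Apply Lemma 10(b) to the reduced problem and use $B_i\le B_a$. This gives $n_a(B_a-\rho)\le\Sigma(B_a+\rho)$. So, whether or not $a\in E$, we have $B_a\le2T\rho$.

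It remains to bound $B_a$ from below. Let $j$ attain $y_*$, and split the $h$ draws between $\ell$ and $j$ so as to attain $v_{\ell j}\ge T^{-2}$. With $\phi$ the standard normal density,
$$V_h\ge\sqrt{v_{\ell j}}\;\mathbb E(Z-y_*)_+\ge\frac{\phi(y_*+1)}{2T}.$$
Lemma 10(a) now gives $\rho\ge\phi(y_*+1)/(16KT^4)$, which implies the claim for large $T$. ∎

### B.3 Completion of the proof

Fix a vector $\alpha$ and a number $\bar v\in(0,3]$. Suppose that $\sum_i\alpha_i^2v(n_i,k_i)\le\bar v$ whenever $\sum_ik_i\le h$. Under any policy with at most $h$ draws, $\alpha\cdot(x'-x)$ is a sum of conditionally centered normal increments whose conditional variances total at most $\bar v$.

Append one more such increment to make the total exactly $\bar v$. The exponential martingale shows that the resulting sum is $\mathcal N(0,\bar v)$. By Jensen's inequality, for $d\ge0$,
$$\mathbb E\big(\alpha\cdot(x'-x)-d\big)_+\le\mathbb E(\sqrt{\bar v}Z-d)_+\le\sqrt{\bar v}\,\phi(d/\sqrt{\bar v})\le e^{-d^2/(2\bar v)}. \tag{9}$$

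*Proof of (i).* If the inequality failed, the empty set would be essential for $a$. Since $\rho(\emptyset)=0$, this contradicts Lemma 11.

*Proof of (ii).* By (9),
$$\rho(E)\le\sum_{b\in E}\sup\mathbb E(x_b'-x_j')_+\le\sum_{b\in E}e^{-y_{jb}^2/2}.$$
By Lemma 11, some $b\in E$ has $y_{jb}^2\le(y_*+1)^2+12\log T$. This implies (ii) for large $T$.

*Proof of (iii).* Write $v_\ell=v(n_\ell,h)$. We may assume that $y_{jb}>y_*\sqrt{v_{jb}/v_\ell}$. Then
$$p:=\frac{y_*}{y_{jb}}\sqrt{\frac{v_{jb}}{v_\ell}}\in[0,1),\qquad\rho(\{b\})\le\sup\mathbb E\big(x_b'-px_\ell'-(1-p)x_j'\big)_+.$$
Apply (9) with $\bar v=p^2v_\ell+v_{jb}$ and
$$d=p(x_\ell-x_j)+(x_j-x_b)\ge p\sqrt{v_\ell}\,y_*+\sqrt{v_{jb}}\,y_{jb}.$$
The choice of $p$ gives $d^2/\bar v\ge y_*^2+y_{jb}^2$. Lemma 11 then yields $y_{jb}^2\le2y_*+1+10\log T$, which implies (iii). ∎

## Appendix C Proof of Lemma 5

Let $\tau=T-\sum_in_i$ be the number of rounds left, and let $\nu=\min\{n_1,n_2\}$. We show by induction over the rounds that, on $\mathcal W$,
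$$n_i\le\min\{k_i,\nu\}\ \ (i\ge3),\qquad|n_1-n_2|\le\min\{Km,\tau\}+k_+. \tag{10}$$
This holds after the first $K$ rounds.

Assume (10). By $\mathcal Y_2$, we have $|x_1|,|x_2|\le3g/\sqrt\nu$. For $j\in\{1,2\}$ and $i\ge3$, the event $\mathcal X_i$ then gives
$$x_j-x_i\ge\frac{(C_U-3)g}{\sqrt{n_i}}+\frac w{\sqrt{k_i(k_i+m)}}. \tag{11}$$
Thus $\ell\in\{1,2\}$, so (10) at $\tau=0$ proves the lemma.

For $\tau\ge1$, (2) gives
$$y_{\ell i}\ge(C_U-3)g\sqrt{\frac{n_i+h}{2h}}\qquad(i\ge3), \tag{12}$$
$$y_*\le y_{12}\le|x_1-x_2|\sqrt{\frac{\nu(\nu+h)}h}\le\min\Big\{6g\sqrt{\frac{\nu+h}h},\ \frac{\nu|x_1-x_2|}{\sqrt h}+6g\Big\}. \tag{13}$$
Let $a$ be the drawn arm. If $a\in\{1,2\}$, let $a'$ be the other arm of the pair.

**Case 1: $\tau>Km$ and $a\in\{1,2\}$.** Lemma 4(i) gives $n_a-n_{a'}\le(K-1)m+k_+-2$. So (10) persists.

**Case 2: $\tau>Km$ and $a=i\ge3$.** Here $h=m$. Lemma 4(ii), with $E=\{i\}$ and $j=\ell$, gives
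$$y_{\ell i}\le y_{12}+4g. \tag{14}$$
If $\nu\le n_i+m$, then (13) gives $y_{12}+4g\le18g\sqrt{(n_i+m)/(2m)}$. This contradicts (12) and (14). Hence $\nu>n_i+m$, and $v_{\ell i}=v(n_i,m)$ by (2).

Suppose that $n_i=k_i$. Then (11) gives $y_{\ell i}\ge w/\sqrt m+(C_U-3)g$. On the other hand, taking $n_1\le n_2$ without loss of generality, we have $n_1\le T_0$ and
$$n_1(x_1-x_2)=[S_1(n_1)-S_2(n_1)]+[S_2(n_1)-S_2(n_2)]+(n_2-n_1)x_2.$$
By $\mathcal Y_2$, each of the last two terms is at most $3g\sqrt{n_2-n_1}$ in absolute value. With $\mathcal Y_1$ and (10), this gives
$$\nu|x_1-x_2|\le w_0+6g\sqrt{Km+k_+}\le w+6g\sqrt{Km}.$$
So $y_{12}\le w/\sqrt m+6(\sqrt K+1)g$ by (13). This contradicts (14), because $C_U-3>6\sqrt K+10$. Therefore $n_i<\min\{k_i,\nu\}$, and (10) persists.

**Case 3: $1\le\tau\le Km$.** Here $h\ge\tau/K$. By (10), we have $T-\tau-k_+\le n_1+n_2\le T-\tau$ and $|n_1-n_2|\le\tau+k_+$. So both $n_1$ and $n_2$ lie in $[T_0-k_+-\tau,\ T_0+k_+]$. By $\mathcal Y_2$ and $\mathcal Y_3$,
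$$\nu|x_1-x_2|\le|S_1(n_1)|+|S_2(n_2)|\le2(2g+3g\sqrt\tau)\le10g\sqrt{Kh}.$$
Thus $y_*\le(10\sqrt K+6)g$ by (13). By (12), every $i\ge3$ has $y_{\ell i}\ge(C_U-3)g/\sqrt2>y_*+4g$.

By Lemma 4(ii), the set $\{3,\dots,K\}$ is therefore not essential for $a$. This means that $a\in\{1,2\}$ and $n_a\le n_{a'}+h\le n_{a'}+\tau$. After the draw, $n_a-n_{a'}\le\tau+1\le(\tau-1)+k_+$, and $n_{a'}-n_a$ has decreased by one. So (10) persists. ∎

## Appendix D Proof of Lemma 6

The walk $S_1-S_2$ has variance 2 per step. Embedding it in a Brownian motion and using (G3) gives
$$-\log\mathbb P[\mathcal Y_1]\le\frac{\pi^2T}{8w_0^2}=\frac{\pi^2T}{8w^2}+o(\lambda).$$
A union bound gives $\mathbb P[\mathcal Y_2]\ge1/2$.

For $\mathcal Y_3$, it suffices that, for each $j$, we have $|S_j(T_0-k_+)|\le g$ and the walk moves by at most $g$ during the next $2k_+$ steps. By (G3),
$$-\log\mathbb P[\mathcal Y_3]\le2\log T+Ck_+/g^2=2\log T+o(\lambda).$$
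These three events are symmetric convex sets of the rewards of arms 1 and 2. By (G1), the probability of their intersection is at least the product of their probabilities.

For $i\ge3$, put
$$\theta_i=\Big(\mu_i+\frac w{\sqrt{k_i(k_i+m)}}\Big)_+,\qquad f(k)=(C_U+3)g\sqrt k+\theta_ik.$$
The event $\mathcal X_i$ holds if $|S_i(k)-\mu_ik+f(k)|\le3g\sqrt k$ for all $k\le k_i$. Without the shift $f$, this event has probability at least $1/2$.

Since $(\sqrt k-\sqrt{k-1})^2\le1/k$, the vector of increments of $f$ has Euclidean norm at most
$$\gamma_i=\theta_i\sqrt{k_i}+(C_U+3)g\sqrt{\log(ek_i)}.$$
By (G2), $\mathbb P[\mathcal X_i]\ge\frac12e^{-\gamma_i^2/2}$. Independence across arms completes the proof. ∎

## Appendix E Proofs of Lemmas 7–9

### E.1 Proof of Lemma 7

(i) On $\mathcal B$, the final state has $x_J\ge x_{i^*}$. Hence $\mu_{i^*}-\mu_J\le4\sqrt{L/\min\{n_J,n_{i^*}\}}$, and some arm receives at most $CL$ draws in the entire experiment.

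In a given round, choose $j\ne\ell$ so that $\{\ell,j\}$ contains this arm. Then $\nu:=\min\{n_\ell,n_j\}\le CL$. On $\mathcal G$, we have $|x_\ell-x_j|\le C+4\sqrt{L/\nu}$, and so $\nu(x_\ell-x_j)^2\le CL$. By (2),
$$y_*^2\le(x_\ell-x_j)^2\,\frac{\nu(\nu+m)}m\le\frac{Cu^2}m.$$

(ii) Let $H=\{i:n_i\ge M/(4K)\}$, and let $j$ maximize $x_i$ over $H$. If $a\ne j$, put $E=\{a\}$. If $a=j$, put $E=H\setminus\{a\}$, and note that $\sum_{i\notin H}(n_i+m)\le M/2<n_a$. In both cases, $E$ is essential for $a$.

By Lemma 4(ii), some $b\in E$ has $y_{jb}\le y_*+4g\le Cu/\sqrt m$, where we used $g\le\sqrt L\le u/\sqrt m$. The pair $\{j,b\}\subseteq H$ contains $a$, and $v_{jb}\le m(4K/M)^2$ by (2). Take $a'$ to be the other member of this pair. ∎

### E.2 Proof of Lemma 8

Since $\lambda\ge\log T$, we have $m\le T/\log^2T$. By (1),
$$1\le u^2\le2\epsilon T/\lambda,\qquad u^2L/T\le2\epsilon^2. \tag{15}$$

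Put $n_0=\lceil T/(16K^2)\rceil$. Call a round *tight* if the drawn arm $a$ and some other arm $a'$ satisfy $n_a,n_{a'}\ge n_0$ and $T|x_a-x_{a'}|\le C_1u$. Apply Lemma 7(ii) with $M=T/(4K)$. For a suitable $C_1$ that does not depend on $\epsilon$, every regular round with $n_a\ge M$ is tight on $\mathcal B$. At most $K(M+1)$ rounds have $n_a<M$. So at least $2T/3$ rounds are tight on $\mathcal B$.

**Reduction to martingales.** Enlarge the filtration by revealing the first $n_0$ rewards of every arm at the start. Let $\bar x_i$ be the average of the first $\max\{n_i,n_0\}$ rewards of arm $i$. A draw of an arm $a$ with $n_a\ge n_0$ changes $\bar x_a$ by
$$\frac{\xi-(x_a-\mu_a)}{n_a+1},$$
where $\xi$ is standard normal given the past. No other draw changes $\bar x$.

Divide the rounds into $F=\lfloor T/q\rfloor$ blocks of length $q=\lceil C_2u^2\rceil$, and ignore the remainder. The constant $C_2\ge1$ is chosen below. By (15), $q=o(T)$ and $F\ge c\lambda$.

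Within each block, let the vector $z$ start at $T\bar x$ and accumulate only the terms $T\xi/(n_a+1)$, in the coordinate of the drawn arm. On $\mathcal G$, (15) gives
$$|z_i-T\bar x_i|\le Cq\sqrt{L/T}\le CC_2\epsilon u.$$
Given $C_2$, choose $\epsilon$ so that this is at most $u$.

Each difference $z_i-z_j$ is a martingale within the block. Its steps are conditionally normal, with standard deviation either zero or in $[1,16K^2]$. Put $u'=(C_1+2)u$. Call a round *marked* if some such difference takes a nondegenerate step from a point of $[-u',u']$. On $\mathcal G$, every tight round in a block is marked.

**Counting marked rounds.** The function $f(y)=\sqrt{u'^2+y^2}$ is convex and 1-Lipschitz, and $f''\ge c/u'$ on $[-2u',2u']$. So $f(z_i-z_j)$ is a submartingale, and each nondegenerate step from $[-u',u']$ raises it by at least $c/u'$ in conditional expectation. Its expected increase over a block is at most $16K^2\sqrt q$.

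Summing over pairs, the expected number of marked rounds in a block, given the past, is at most $Cu\sqrt q\le Cq/\sqrt{C_2}$. Here $C$ depends on neither $C_2$ nor $\epsilon$.

Call a block *rich* if it has at least $q/4$ marked rounds. By Markov's inequality, we can choose $C_2$ so that each block is rich with conditional probability at most $2^{-8}$. On $\mathcal B$, the blocks contain at least $Fq/2$ marked rounds, so at least $F/4$ blocks are rich. A union bound over sets of blocks gives
$$\mathbb P[\mathcal B]\le2^F(2^{-8})^{F/4}=2^{-F}\le e^{-c\lambda}.\qquad∎$$

### E.3 Proof of Lemma 9

We work on $\mathcal B$. By (1) and (5), we have $L=\Theta(\lambda)$ and $u=\Theta(\omega)$. Also $\omega^2/m\ge\lambda\ge\log^{3/2}T$, so $g\sqrt m=o(\omega)$. Put $M=\omega\sqrt{\omega+m}$. Then
$$L+\omega+m=o(M),\qquad M=o(\omega^2),\qquad M=o(T). \tag{16}$$

**The allocation.** Suppose that a regular round draws an arm $a$ with $n_a\ge M$. By Lemma 7(ii) and $\mathcal G$, some $a'\ne a$ has
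$$|\mu_a-\mu_{a'}|\le C\omega/M+C\sqrt{L/M}=o(1).$$
Since $\mu$ is simply tied, $\{a,a'\}=\{1,2\}$. So $n_i\le M+1$ for all $i\ge3$ in every regular round.

By Lemma 4(i), an arm of the pair is drawn in a regular round only if its count exceeds that of the other by at most $K(M+1+m)$. So $|n_1-n_2|=O(M)$ in every regular round.

It follows that, for each integer $s\in[\epsilon T,(1-\epsilon)T]$, some regular round has $n_1+n_2=s$ and draws arm 1 or arm 2. Fix this round. We have $\nu:=\min\{n_1,n_2\}\ge\epsilon T/3$, and so $|x_1|,|x_2|=O(\sqrt{L/T})=O(1/\omega)$. By (2) and (16),
$$|D_s|\le\nu|x_1-x_2|+|n_1-n_2|\max\{|x_1|,|x_2|\}\le\sqrt m\,y_{12}+o(\omega). \tag{17}$$
The error terms here and below are uniform in $s$ for fixed $\epsilon$.

**The standardized gap.** Write $\{1,2\}=\{j,b\}$ with $x_j\ge x_b$, choosing $j=\ell$ if $\ell\in\{1,2\}$. The set $\{b\}$ is essential for the drawn arm, because $n_j>\sum_{i\ge3}(n_i+m)$.

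Suppose first that $j=\ell$. Lemma 4(ii) gives $\sqrt m\,y_{12}\le\sqrt m\,y_*+o(\omega)$, and Lemma 7(i) gives $\sqrt m\,y_*\le C\omega$. Moreover, every $i$ with $\mu_i>0$ satisfies
$$\sqrt m\,y_*\le(x_j-x_i)\sqrt{n_i(n_i+m)}\le\Xi_i+O(M/\omega)=\Xi_i+o(\omega).$$
Hence $\sqrt m\,y_{12}\le\min\{\Xi,C\omega\}+o(\omega)$.

Suppose instead that $\ell\ge3$. By (2) and (16), $v_{12}/v(n_\ell,m)\le(n_\ell+m)^2/\nu^2=o(1)$. Lemma 4(iii) and Lemma 7(i) then give
$$\sqrt m\,y_{12}\le o(\omega)+C\sqrt{\omega\sqrt m}+4g\sqrt m=o(\omega).$$

In both cases, (17) gives the claim. ∎
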